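# First-Order Extensions of Distributional Learning: A Strict Hierarchy with No Finite Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanazawa and Yoshinaka (2023) learn a class **EXREG** of context-free languages from positive data and membership queries, representing nonterminals by extended regular expressions over quotients of the target. Any finite set of first-order definable operations can be added to these expressions without changing the form of the queries or losing polynomial update time. We prove that each level of quantifier alternation in the added operations, beginning with the existential level, strictly enlarges the class of languages that can be targeted. The first two steps are witnessed by linear languages. No finite set of first-order operations reaches all of the third level, and one operation that counts modulo 2 reaches a language that all first-order operations together miss.

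**Keywords:** distributional learning; membership queries; context-free grammars; extended regular closure; first-order logic; quantifier alternation

## 1. Introduction

A (dual) distributional learner for context-free languages gives its nonterminals a meaning before it knows any productions. A nonterminal $B$ is an expression assembled from fragments of the positive data. It denotes a set $[\![B]\!]^L$ relative to the target $L$, and membership in this set is decided with the help of the oracle for $L$. The learner tries to keep those productions $B_0 \to w_0B_1w_1\dots B_nw_n$ that are *valid*, in the sense that

$$[\![B_0]\!]^L \supseteq w_0\,[\![B_1]\!]^L\,w_1\dots[\![B_n]\!]^L\,w_n .$$

The method succeeds when finitely many valid productions generate $L$. Its reach is thus determined by the expressions it may use.

The atoms of these expressions denote *quotients* $u\backslash L/v=\{\,x\mid uxv\in L\,\}$. Earlier work combined quotients by intersection (Clark and Yoshinaka, 2016; Kanazawa and Yoshinaka, 2017) and then by all Boolean operations (Kanazawa and Yoshinaka, 2021). Kanazawa and Yoshinaka (2023) added the regular operations and obtained a larger class, **EXREG**. Their nonterminals classify a string $x$ using the answers to the queries "$uyv\in L$?" for all substrings $y$ of $x$.

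Can other operations get more out of the same answers? Any context-free language can be reached by building its grammar into the operations. The question is therefore of interest for operations that take regular sets to regular sets, so that whatever is nonregular comes from the oracle. There is some reason to expect a negative answer. For a quotient-closed Boolean algebra of *regular* languages, star-free expressions already capture all that first-order logic can say about which substrings belong to which languages (see Place and Zeitoun, 2023).

In this paper, we show that the answer is positive, and remains positive after any finite number of first-order additions. Let $\mathbf{FO}_n$ be defined like **EXREG**, but allowing also the operations defined by first-order sentences with $n$ alternating blocks of quantifiers, the first existential. We prove

$$\mathbf{EXREG}\subsetneq\mathbf{FO}_1\subsetneq\mathbf{FO}_2\subsetneq\mathbf{FO}_3\subsetneq\cdots .$$

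The first step needs only a concatenation with overlap (Theorem 6), and the second only a "longest match" operation (Theorem 12). Theorem 15 gives the remaining steps. Moreover, no finite set of first-order operations covers $\mathbf{FO}_3$ (Theorem 16), and an operation that counts modulo 2 leads outside the whole hierarchy (Theorem 17).

The lower bounds apply to every grammar for the target, and allow the operations to be nested to any depth, with one another and with Kleene star. Nesting is the main difficulty. Complement and concatenation alone, when nested, reach every level of the dot-depth hierarchy, so the strictness of that hierarchy (Brzozowski and Knast, 1978; Thomas, 1984) does not settle the matter. We construct targets for which nesting cannot make up for missing alternations.

Our way of hiding a language from the oracle adapts Theorem 10 of Kanazawa and Yoshinaka (2023). Their argument finds a region on which the relevant quotients are regular. It defeats all first-order operations alike, so it cannot separate them. Theorems denying a finite basis are known in temporal logic, for intervals of dense orders (Venema, 1990) and for branching time (Rabinovich and Maoz, 2001). Our use of a path concealed among side branches is in the spirit of the latter. Here, however, the operations act on arbitrary substrings of a finite string, and all regular sets are available to them.

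## 2. Basic Definitions and Properties

### 2.1. Closures and Sound Pre-fixed Points

The *extended regular operations* on languages over $\Sigma$ are union, intersection, complement, concatenation, Kleene star, and the constants $\varnothing$, $\{\varepsilon\}$, $\{c\}$ ($c\in\Sigma$). For a set $\Gamma$ of further operations, let $\mathrm{cl}_\Gamma(L)$ be the least class that contains the quotients of $L$ and is closed under $\Gamma$ and the extended regular operations.

Let $G$ be a context-free grammar (CFG) with start symbol $S$. We write $L_G(B)$, or just $B$, for the language of a nonterminal $B$. A family $(X_B)_B$ of languages is a *sound pre-fixed point* (SPP) of $G$ if $X_S\subseteq L(G)$ and $X_{B_0}\supseteq w_0X_{B_1}w_1\dots X_{B_n}w_n$ for each production $B_0\to w_0B_1w_1\dots B_nw_n$. The family $(L_G(B))_B$ is always an SPP. Induction on derivations gives the following (Kanazawa and Yoshinaka, 2023, Section 2.2).

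**Lemma 1** *If $(X_B)_B$ is an SPP of $G$, then $L_G(B)\subseteq X_B$, and $S\Rightarrow^* uBv$ implies $uX_Bv\subseteq L(G)$.*

Let $\mathbf{EXREG}[\Gamma]$ be the class of languages $L$ that have a CFG with an SPP whose components lie in $\mathrm{cl}_\Gamma(L)$. Thus $\mathbf{EXREG}=\mathbf{EXREG}[\varnothing]$.

### 2.2. First-Order Operations

The *positions* of a string $x$ are the points $0,\dots,|x|$ at which it can be cut. Given languages $K_1,\dots,K_m$, we regard the positions as a structure with the order $<$, constants $\min$ and $\max$, and binary relations $R_1,\dots,R_m$. Here $R_t(i,j)$ holds if $i\le j$ and the substring between $i$ and $j$ is in $K_t$. A first-order sentence $\varphi$ defines the *first-order operation* that maps $(K_1,\dots,K_m)$ to the set of strings whose structure satisfies $\varphi$. This makes sense over every alphabet.

The $\exists_0$ and $\forall_0$ formulas are the quantifier-free ones. The $\exists_{n+1}$ formulas are built from $\forall_n$ formulas by $\wedge,\vee,\exists$, and the $\forall_{n+1}$ formulas from $\exists_n$ formulas by $\wedge,\vee,\forall$. The *rank* of a formula is the nesting depth of its quantifiers. We apply the same terms to operations. For $n\ge1$, let $\mathbf{FO}_n$ be $\mathbf{EXREG}[\Gamma]$, where $\Gamma$ consists of all $\exists_n$ operations.

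**Example 1** The Boolean operations are $\exists_0$, and concatenation is defined by $\exists i\,(R_1(\min,i)\wedge R_2(i,\max))$. The *overlap*

$$\mathrm{ov}(K_1,K_2,K_3)=\{\,y_1y_2y_3\mid y_1y_2\in K_1,\ y_2\in K_2,\ y_2y_3\in K_3\,\}$$

is an $\exists_1$ operation. The *longest match*

$$\mathrm{lm}(K_1,K_2)=\{\,x\mid x\text{ has a prefix in }K_1\text{ and no longer prefix in }K_2\,\}$$

is an $\exists_2$ operation.

An operation $g$ is *local* if whether $x\in g(K_1,\dots,K_m)$ depends only on $x$ and on which of its substrings lie in each $K_t$. The extended regular operations are local. The second part of the next lemma extends Lemma 1 of Kanazawa and Yoshinaka (2023).

**Lemma 2**

*(a) First-order operations are local and take regular sets to regular sets.*

*(b) Let $\Gamma$ consist of local operations, and let $R$ be regular and closed under substring. If $X\in\mathrm{cl}_\Gamma(L)$, then $X\cap R$ can be built from the sets $(u\backslash L/v)\cap R$ by $\Gamma$ and the extended regular operations.*

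**Proof** (a) Locality is immediate. For regular $K_t$, the relation $R_t$ is definable in monadic second-order logic on strings, so the value of the operation is regular (Büchi, 1960).

(b) Use induction and the identity $g(K_1,\dots,K_m)\cap R=g(K_1\cap R,\dots,K_m\cap R)\cap R$, which holds for local $g$. ■

## 3. Learning

Algorithm 1 of Kanazawa and Yoshinaka (2023) has two parameters. Its productions have at most $r$ nonterminals on the right-hand side, and its nonterminals are expressions of size at most $k$ over prefix-suffix pairs $(u,v)$ found in the data. The expressions are *guarded*, a syntactic condition which ensures that they denote sets of substrings of members of $L$. A production is kept if it is valid when its right-hand side nonterminals are restricted to substrings of the data. The *$\Gamma$-learner* is the same algorithm with symbols for the operations in $\Gamma$ allowed in expressions.

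**Theorem 3** *Let $\Gamma$ be a finite set of first-order operations. For fixed $r,k$, the $\Gamma$-learner has polynomial update time. A nonempty language $L$ is in $\mathbf{EXREG}[\Gamma]$ if and only if, for some $r,k$, the $\Gamma$-learner converges to a grammar for $L$ on every positive presentation of $L$.*

**Proof** To decide $x\in[\![e]\!]^L$, query $uyv$ for each atom $(u,v)$ of $e$ and each substring $y$ of $x$. Then compute, for each subexpression in turn, the substrings of $x$ that it denotes. This takes polynomial time, since the sentences involved are fixed. Also, polynomially many atoms give polynomially many expressions of size at most $k$. Apart from these two facts, the proofs of Lemmas 3–5 and Theorems 6 and 7 of Kanazawa and Yoshinaka (2023) need only the availability of $\cap$, $\cup$ and $\varnothing$. They give the time bound and the "only if" direction.

Conversely, a production that is kept forever is valid, because its nonterminals are guarded. The start symbol denotes $L$. So if the final grammar generates $L$, the denotations of its nonterminals form an SPP. ■

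## 4. Separation

### 4.1. Hiding a Language from the Oracle

All our examples have the same form. Let $\Sigma=\Theta\cup\{\#\}$ with $\#\notin\Theta$. Let $K\subseteq\Theta^+$ and $H\subseteq\Theta^*$, and suppose that some letter $c_0\in\Theta$ begins no string of $K$. Put

$$M=\{\,w\#^m\mid w\in\Theta^*,\ 0\le m\le|w|\,\},\qquad L(K,H)=K\#^*\cup M\cup\#H .$$

The part $M$ hides the long strings of $K$ from any fixed context, while $H$ remains in view.

**Lemma 4** *Let $\Gamma$ consist of local operations, and let $L=L(K,H)$.*

*(a) If $X\in\mathrm{cl}_\Gamma(L)$, then $X\cap\Theta^*\in\mathrm{cl}_\Gamma(H)$.*

*(b) If $K$ and $H$ have CFGs all of whose nonterminals have languages in $\mathrm{cl}_\Gamma(H)$, then $L\in\mathbf{EXREG}[\Gamma]$. If these grammars are linear, so is $L$.*

**Proof** (a) The set $(u\backslash(K\#^*\cup M)/v)\cap\Theta^*$ is cofinite in $\Theta^*$ if $u\in\Theta^*$ and $v\in\Theta^*\#^*$, and is included in $\{\varepsilon\}$ otherwise. The set $(u\backslash\#H/v)\cap\Theta^*$ is a quotient of $H$ if $u$ begins with $\#$, and is included in $\{\varepsilon\}$ otherwise. Now apply Lemma 2(b) with $R=\Theta^*$.

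(b) Add the productions

$$S\to K'\mid M\mid\#H,\qquad K'\to K\mid K'\#,\qquad M\to\varepsilon\mid cM\mid cM\#\quad(c\in\Theta).$$

Since $H=\#\backslash L/\varepsilon$, we have $\mathrm{cl}_\Gamma(H)\subseteq\mathrm{cl}_\Gamma(L)$. The new nonterminals have languages $L$, $K\#^*$ and $M=c_0\backslash L/\#$. ■

**Lemma 5** *For every CFG for $L(K,H)$, there is a $p\ge1$ with the following property. Let $y\in K$ have at least $p$ marked letters, and let $m>2|y|$. Then there are a factorization $y\#^m=x_1x_2x_3x_4x_5$ and a nonterminal $A$ such that $x_2x_4$ contains a marked letter,*

$$S\Rightarrow^*x_1Ax_5,\qquad A\Rightarrow^*x_2Ax_4,\qquad A\Rightarrow^*x_3,$$

*and $x_1x_2^2x_3x_4^2x_5\in K\#^*$.*

**Proof** All but the last assertion is Ogden's lemma (Ogden, 1968). The pumped string begins with the first letter of $y$, so it is not in $\#H$. It has at most $2|y|$ letters from $\Theta$ and at least $m$ occurrences of $\#$, so it is not in $M$. ■

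### 4.2. Overlap

**Theorem 6** *There is a linear language in $\mathbf{EXREG}[\{\mathrm{ov}\}]$ that is not in $\mathbf{EXREG}$. Hence $\mathbf{EXREG}\subsetneq\mathbf{FO}_1$.*

**Proof** Let $\Theta=\{a,b,c,d\}$. With all exponents ranging over the positive integers, put

$$H_1=\{a^ib^jc^i\},\qquad H_2=\{b^jc^j\},\qquad H_3=\{b^jc^kd^j\},\qquad H=H_1\cup H_2\cup H_3,$$

$$K=\{\,a^ib^jc^kd^l\mid i=l\ \vee\ i>k\ \vee\ l>j\,\}.$$

We show that $L=L(K,H)$ is as required. Each $H_t$ is the intersection of $H$ with a regular set. Since $\mathrm{ov}(H_1,H_2,H_3)=\{\,a^ib^jc^kd^i\mid i\le j,\ i\le k\,\}$, we have

$$K=\mathrm{ov}(H_1,H_2,H_3)\ \cup\ a^+(H_1\cup H_3)d^+ .$$

The obvious linear grammar for $H$ has nonterminals with languages $H,H_1,H_2,H_3,b^+,c^+$. For $K$, add

$$K\to aKd\mid aUd\mid aVd,\qquad U\to bc\mid bU\mid Uc,\qquad V\to H_1\mid H_3\mid aV\mid Vd,$$

where $U=b^+c^+$ and $V=a^*(H_1\cup H_3)d^*$. Lemma 4(b) gives the positive half of the theorem.

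For the negative half, let $X^{j,k}$ be the Boolean matrix whose $(i,l)$ entry tells whether $a^ib^jc^kd^l\in X$, where $i,j,k,l\ge1$. Call $X$ *narrow* if the number of distinct rows of $X^{j,k}$ has a finite bound independent of $j,k$. Bounding the number of distinct columns is equivalent. We claim that every $X\in\mathrm{cl}_\varnothing(H)$ is narrow.

First, $X\cap a^*b^*$ and $X\cap c^*d^*$ are regular. By Lemma 2(b), it is enough to check this for quotients of $H$. It holds because the strings of $H$ with given numbers of $c$'s and $d$'s form a regular set, as do those with given numbers of $a$'s and $b$'s. We now prove the claim by induction.

- Regular sets are narrow. So are quotients of $H$, since no string of $H$ contains both $a$ and $d$. Boolean operations preserve narrowness.
- The matrix $(XY)^{j,k}$ is the disjunction of four matrices, according to where the cut falls. For cuts followed by an $a$, column $l$ is determined by column $l$ of $Y^{j,k}$. For cuts after $a^ib^t$ with $0\le t\le j$, row $i$ is determined by the state reached on $a^i$ by a deterministic automaton for $X\cap a^*b^*$. The other two cases are mirror images.
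- The set $X^*$ has the same matrices as $(X^*\cap a^*b^*)(X\cup\{\varepsilon\})(X^*\cap c^*d^*)$. The outer factors are regular, so the preceding cases apply.

Suppose that a CFG for $L$ has an SPP $(X_B)_B$ in $\mathrm{cl}_\varnothing(L)$. By Lemma 4(a) and the claim, some $r\ge1$ bounds the number of distinct rows of every $X_B^{j,k}$. Let $j=(r+2)p$, and apply Lemma 5 to $y=a^pb^jc^jd^p$ and $m=9j$, marking the $a$'s.

The pumped string has at most $2p$ occurrences each of $a$ and $d$, and at least $j$ each of $b$ and $c$. So it has equally many $a$'s and $d$'s. As it lies in $a^+b^+c^+d^+\#^*$, we must have $x_2=a^s$ and $x_4=d^s$ with $1\le s\le p$.

Let $1\le t,t'\le r+1$. If $t=t'$, then $a^{ts}x_3d^{t's}\in X_A$. Conversely, if this string is in $X_A$, Lemma 1 gives

$$a^{p+(t-1)s}\,b^jc^j\,d^{p+(t'-1)s}\,\#^m\in L .$$

The exponents of $a$ and $d$ are less than $j$, so this forces $t=t'$. Thus $X_A^{j,j}$ has $r+1$ distinct rows, a contradiction. ■

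## 5. Nesting vs. Quantifier Alternation

The remaining examples write a string of labels along a path in a tree of brackets. Each label is split between two matching brackets, so that it cannot be read from the left or the right side of the path alone.

### 5.1. Bracketed Strings

Let $\Delta$ be a finite set of *labels* and $\Delta_0=\Delta\cup\{0\}$. For $u\in\Delta_0^*$, let $\bar u$ be the result of erasing all $0$'s. Put

$$\Theta_0=\{\,{[}_\sigma\,,\ {]}_\sigma\mid\sigma\in\Delta_0\,\}\cup\{\bullet\},\qquad\Theta=\Theta_0\cup\{\,\langle\,,\ \rangle\,\}.$$

The letters ${[}_\sigma$ and $\langle$ are *opening* brackets, and ${]}_\sigma$ and $\rangle$ are *closing* brackets. Brackets are matched in the usual way, *without regard to their type*. Let $\mathrm{Pre}$ be the set of strings over $\Sigma$ with no unmatched closing bracket, and $\mathrm{Suf}$ the set of those with no unmatched opening bracket. Strings in both are *balanced*.

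Let $D$ be the set of balanced strings over $\Theta$. Let $C\subseteq D$ consist of the strings made up of opening brackets, then one $\bullet$, then closing brackets. Put $D_0=D\cap\Theta_0^*$ and $C_0=C\cap\Theta_0^*$.

A matched pair ${[}_\sigma\dots{]}_\tau$ has label $\sigma$ if $\sigma=\tau\in\Delta$, and has no label otherwise. The *path* of an occurrence of $\bullet$ lists the labels of the pairs enclosing it, outermost first. For instance, the paths of ${[}_a\,{[}_b\bullet{]}_0\,{[}_b\bullet{]}_b\,{]}_a$ are $a$ and $ab$.

For a finite set $\mathcal P$ of languages, consider the condition

$$\alpha x\beta\in P\iff\alpha y\beta\in P\qquad\text{for all }P\in\mathcal P. \tag{1}$$

It gives three congruences:

- $x\equiv_{\mathcal P}y$, on all strings, if (1) holds for all $\alpha,\beta$;
- $x\equiv^{\mathrm l}_{\mathcal P}y$, on the monoid $\mathrm{Pre}$, if (1) holds for all $\alpha$ and all $\beta\in\mathrm{Pre}$;
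- $x\equiv^{\mathrm r}_{\mathcal P}y$, on the monoid $\mathrm{Suf}$, if (1) holds for all $\alpha\in\mathrm{Suf}$ and all $\beta$.

For $K\subseteq D_0$, let $\widehat K=\{\,\langle^i\,z\,\rangle^i\mid i\ge1,\ z\in K\,\}$.

**Lemma 7** *Let $H\in\{C,D\}$ and $K\subseteq H\cap\Theta_0^*$, and let $\Gamma$ consist of local operations.*

*(a) If $K$ has a CFG all of whose nonterminals have languages in $\mathrm{cl}_\Gamma(H)$, then $L(\widehat K,H)\in\mathbf{EXREG}[\Gamma]$. If this grammar is linear and $H=C$, then $L(\widehat K,H)$ is linear.*

*(b) If $L(\widehat K,H)\in\mathbf{EXREG}[\Gamma]$, then there is a finite $\mathcal P\subseteq\mathrm{cl}_\Gamma(H)$ such that $z\not\equiv_{\mathcal P}z'$ whenever $z\in K$ and $z'\in\Theta_0^*-K$.*

**Proof** (a) The language $H$ has a grammar with one nonterminal, which is linear if $H=C$. Add $\widehat K\to\langle K\rangle\mid\langle\widehat K\rangle$, note that $\widehat K=H\cap\langle^+K\rangle^+$, and apply Lemma 4(b).

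(b) Take a CFG with a suitable SPP $(X_B)_B$, and let $\mathcal P$ consist of the sets $X_B\cap\Theta^*$. These are in $\mathrm{cl}_\Gamma(H)$ by Lemma 4(a). Suppose that $z\in K$, $z'\in\Theta_0^*$ and $z\equiv_{\mathcal P}z'$. Apply Lemma 5 to $y=\langle^pz\rangle^p$ and some $m>2(|y|+|z'|)$, marking the occurrences of $\langle$.

In the pumped string, the occurrences of $\langle$ form one block, and those of $\rangle$ form another of the same length. Hence $x_2\in\langle^+$ and $x_4\in\ \rangle^+$, so $x_3=\langle^iz\rangle^j$ for some $i,j$. Since $x_3\in X_A$, also $\langle^iz'\rangle^j\in X_A$. By Lemma 1, $\langle^pz'\rangle^p\#^m\in L(\widehat K,H)$. The choice of $m$ forces $z'\in K$. ■

**Lemma 8** *Let $H\in\{C,D\}$, let $\Gamma$ consist of first-order operations, and let $\mathcal P\subseteq\mathrm{cl}_\Gamma(H)$ be finite. Then $\equiv^{\mathrm l}_{\mathcal P}$, $\equiv^{\mathrm r}_{\mathcal P}$, and the restriction of $\equiv_{\mathcal P}$ to balanced strings have finite index.*

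**Proof** Every $P\in\mathcal P$ is definable in monadic second-order logic with a predicate for matching brackets. Indeed, membership of $x\in\Theta^*$ in a quotient of $D$ says that the numbers of unmatched closing and opening brackets of $x$ form one of finitely many pairs. The language $C$ is the intersection of $D$ with a regular set. The operations preserve definability, since two brackets of a substring match there if and only if they match in the whole string.

Alur and Madhusudan (2004) proved that every language so definable is accepted by a deterministic visibly pushdown automaton. Such an automaton pushes one symbol on each opening bracket and pops one, if there is any, on each closing bracket. It consults the stack only on closing brackets, leaves it unchanged on other letters, and accepts by final state.

Associate with $x$ the map on states obtained by reading $x$ from the empty stack. In each of the three settings, this map determines whether $\alpha x\beta$ is accepted. A balanced $x$ neither consults nor changes the earlier stack. If $x,\beta\in\mathrm{Pre}$, neither consults what was on the stack before it. If $\alpha,x\in\mathrm{Suf}$, the stack is empty before and after $x$. ■

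### 5.2. Frames

Nothing in this subsection depends on the alphabet, or on which of its letters, if any, are brackets. Fix a rank bound $q\ge2$.

A *$\mathcal P$-formula* has a relation $R_P$ for each $P\in\mathcal P$, interpreted as in Section 2.2. For nonempty $x,y$, write $x\preceq_n^{\mathcal P}y$ if the following holds for all $\alpha,\beta$: every $\exists_n$ $\mathcal P$-formula of rank at most $q$ that is true in $\alpha x\beta$, of positions not strictly inside $x$, is true in $\alpha y\beta$ of the corresponding positions. This is a preorder compatible with concatenation. Directly from the definitions,

$$x\equiv_{\mathcal P}y\ \Rightarrow\ x\preceq^{\mathcal P}_0y,\qquad\quad x\preceq^{\mathcal P}_{n+1}y\ \Rightarrow\ x\preceq^{\mathcal P}_ny\ \text{ and }\ y\preceq^{\mathcal P}_nx. \tag{2}$$

For strings over $\Delta_0$, we use $\mathcal I=\{\Delta_0\}\cup\{\,\Delta_0^*\sigma\mid\sigma\in\Delta_0\,\}$. Atomic $\mathcal I$-formulas can say that $k'=k+1$ and that the $k$-th letter is $\sigma$.

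A *frame* is a family $(\lambda_\sigma,\rho_\sigma)_{\sigma\in\Delta_0}$ of pairs of strings with each $\lambda_\sigma\rho_\sigma$ balanced. For $u=\sigma_1\dots\sigma_h$, put

$$u\odot z=\lambda_{\sigma_1}\dots\lambda_{\sigma_h}\,z\,\rho_{\sigma_h}\dots\rho_{\sigma_1}.$$

The frame is *uniform* for $\mathcal P$ if every product of one or more $\lambda_\sigma$'s is $\equiv^{\mathrm l}_{\mathcal P}\lambda_0$, and every product of one or more $\rho_\sigma$'s is $\equiv^{\mathrm r}_{\mathcal P}\rho_0$. A nonempty balanced string $z$ is *stable* for $\mathcal P$ if $\sigma\odot z\equiv_{\mathcal P}z$ for all $\sigma\in\Delta_0$.

Under these two conditions, a formula learns no more about $u$ from $u\odot z$ than from $u$ itself, however complex the languages in $\mathcal P$ are.

**Lemma 9** *Suppose that the frame is uniform for $\mathcal P$ and $z$ is stable for $\mathcal P$. Let $n\ge1$ and $u,v\in\Delta_0^+$, and suppose that every $\exists_n$ $\mathcal I$-sentence of rank at most $q$ that is true in $u$ is true in $v$.*

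*(a) $u\odot z\preceq_n^{\mathcal P}v\odot z$.*

*(b) If $Q\in\mathcal P$ and the frame is also uniform for $\{Q^*\}$, then $\alpha(u\odot z)\beta\in Q^*$ implies $\alpha(v\odot z)\beta\in Q^*$.*

**Proof** Fix $\alpha,\beta$. For any $w=\sigma_1\dots\sigma_h\in\Delta_0^+$, partition the positions of $\alpha(w\odot z)\beta$ as follows.

- *Left* positions are those of $\alpha$, including its two ends, which have *depth* $0$, and those just after a letter of $\lambda_{\sigma_k}$, which have depth $k$.
- *Central* positions are those strictly inside $z$. They have depth $h+1$.
- *Right* positions are those just before a letter of $\rho_{\sigma_k}$, which have depth $k$, and those of $\beta$, including its two ends, which have depth $0$.

The *sort* of a position records which of $\alpha,z,\beta,\lambda_\sigma,\rho_\sigma$ it belongs to, including the index $\sigma$, and its offset there. There are finitely many sorts. The *pattern* of two positions is the difference of their depths, truncated to the range $-2,\dots,2$.

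Sorts and pattern clearly determine the order of two positions. We claim that they also determine, independently of $w$, whether the substring between the positions is in $P\in\mathcal P$. Let the substring start at depth $k$ and end at depth $k'$.

*Case 1.* It starts at a left position and ends at a left or central one. If $k=k'$, the sorts determine it. Otherwise it is $s\,\lambda_{\sigma_{k+1}}\dots\lambda_{\sigma_{k'-1}}\,t$, where $s$ and $t$ are determined by the sorts and $t\in\mathrm{Pre}$. The middle product is empty if $k'=k+1$, and can otherwise be replaced by $\lambda_0$, by uniformity. Substrings from a central or right position to a right one are symmetric. Those between central positions are determined by the sorts.

*Case 2.* It starts at a left position and ends at a right one. By stability, we may replace its part $(\sigma_{l+1}\dots\sigma_h)\odot z$ by $z$, where $l=\max(k,k')$. If $k=k'$, the result is determined by the sorts. If $k<k'$, the result is

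$$s\,\lambda_{\sigma_{k+1}}\dots\lambda_{\sigma_{k'-1}}\,(\lambda_{\sigma_{k'}}z\,t),$$

with $t$ a prefix of $\rho_{\sigma_{k'}}$. The last factor is in $\mathrm{Pre}$ and is determined by the sorts, so we conclude as in Case 1. The case $k>k'$ is symmetric.

This proves the claim. Note that Case 1 does not use stability.

(a) Given a $\mathcal P$-formula and sorts for its free variables, we translate it into an $\mathcal I$-formula about $w$. A position of depth $0$ or $h+1$ is determined by its sort. Any other position is represented by its sort and its depth $k$, which is a position of $w$. Patterns are expressible without quantifiers. So by the claim, atomic formulas translate into quantifier-free ones.

A formula $\exists i\,\psi$ becomes a finite disjunction over the sorts of $i$. For a sort in $\lambda_\sigma$ or $\rho_\sigma$, the disjunct is $\exists k\,(R_{\Delta_0^*\sigma}(\min,k)\wedge\psi')$, where $\psi'$ is the translation of $\psi$ for that sort. The other sorts need no quantifier. Universal quantifiers are treated dually.

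The translation is independent of $w$, preserves $\exists_n$, and does not increase rank. The positions not strictly inside $w\odot z$ have depth $0$, so a formula about them translates into a sentence. The hypothesis on $u$ and $v$ now gives (a).

(b) Factorize $\alpha(u\odot z)\beta$ into members of $Q$. If some cut is central, the prefix and suffix at that cut are in $Q^*$. By Case 1 applied to $Q^*$, the same holds in $\alpha(v\odot z)\beta$.

Otherwise, one factor runs from a left position $i$ to a right position $j$. Then the prefix up to $i$ is in $Q^*$, the substring from $i$ to $j$ is in $Q$, and the suffix from $j$ is in $Q^*$. By Case 1 for $Q^*$ and Case 2 for $Q$, the existence of such $i,j$ is expressed by an $\exists_1$ $\mathcal I$-sentence of rank at most 2. This sentence is true in $u$, hence in $v$. ■

The next lemma is a version of a standard step in proofs that the dot-depth hierarchy is strict (cf. Thomas, 1984).

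**Lemma 10** *There is an $N\ge2$, depending only on $q$, such that the following hold for all $n\ge0$, all $\mathcal P$, and all nonempty $x,y$ with $yy\equiv_{\mathcal P}y$.*

*(a) $y^s\preceq_n^{\mathcal P}y^t$ for all $s,t\ge N$.*

*(b) If $x\preceq_n^{\mathcal P}y$, then $y^N\preceq_{n+1}^{\mathcal P}y^Nxy^N$.*

**Proof** (a) Regard no letter as a bracket, and apply Lemma 9(a) with $\Delta=\varnothing$, $\lambda_0=z=y$ and $\rho_0=\varepsilon$. Then $y^s=0^{s-1}\odot z$. The $\mathcal I$-structure of $0^{s-1}$ is first-order definable from its order. All sufficiently long finite linear orders satisfy the same sentences of any given rank (Libkin, 2004, Theorem 3.6), and this gives $N$.

(b) Let $\varphi$ be an $\exists_{n+1}$ formula of rank at most $q$ that holds in $\alpha y^N\beta$ of positions not strictly inside $y^N$. It is equivalent to some $\exists i_1\dots\exists i_m\,\psi$, where $\psi$ is $\forall_n$ of rank at most $q$. By (a), $\varphi$ holds in $\alpha y^{2N+m+1}\beta$. Choose witnesses there.

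One of the $m+1$ middle copies of $y$ has no witness strictly inside it. Replace that copy by $x$. Then $\psi$ remains true, since otherwise $x\preceq_n^{\mathcal P}y$ would carry $\neg\psi$ back. So $\varphi$ holds in $\alpha y^sxy^t\beta$ for some $s,t\ge N$, and two applications of (a) finish the proof. ■

Put $\tilde0=0^{2N}$, and $\tilde\sigma=0^{2N+1}\sigma0^{2N+1}$ for $\sigma\in\Delta$. Strings of length at least 2 with the same last letter are $\equiv_{\mathcal I}$-congruent. So (2) and Lemma 10, with $y=00$ and $x=0\sigma0$, give

$$\tilde0\preceq_1^{\mathcal I}\tilde0\tilde0\qquad\text{and}\qquad\tilde0\preceq_1^{\mathcal I}\tilde\sigma\quad(\sigma\in\Delta_0). \tag{3}$$

### 5.3. Longest Match

The two lower bound arguments that follow share a setting. Let $n\ge1$ and $H\in\{C,D\}$, and let $\mathcal P\subseteq\mathrm{cl}_\Gamma(H)$ be finite, where $\Gamma$ consists of $\exists_n$ operations of rank at most $q$. By Example 1, there are finite sets

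$$\mathcal P_0\subseteq\mathcal P_1\subseteq\dots\subseteq\mathcal P_m=\mathcal A,\qquad\mathcal P\subseteq\mathcal A,$$

with the following properties. Each member of $\mathcal P_0$ is a quotient of $H$ or one of $\varnothing,\{\varepsilon\},\{c\}$. Each $\mathcal P_{t+1}$ is $\mathcal P_t\cup\{P\}$, where either $P$ is defined by an $\exists_n$ $\mathcal P_t$-sentence of rank at most $q$ (a *first-order step*), or $P=Q^*$ with $Q\in\mathcal P_t$ (a *star step*). Note that all strings in $H$ of length at least 2 are $\equiv_{\mathcal P_0}$-congruent.

When treating the step that adds $P$, we write $x\sqsubseteq y$ if $\alpha x\beta\in P$ implies $\alpha y\beta\in P$ for all $\alpha,\beta$. In a first-order step, $x\preceq_n^{\mathcal P_t}y$ implies $x\sqsubseteq y$.

By Lemma 8, there is an $\omega\ge1$ such that all $\omega$-th powers are idempotent modulo $\equiv^{\mathrm l}_{\mathcal A}$ and modulo $\equiv^{\mathrm r}_{\mathcal A}$. Suppose that the $\lambda_\sigma$ of a frame are all $\equiv^{\mathrm l}_{\mathcal A}$-congruent and its $\rho_\sigma$ are all $\equiv^{\mathrm r}_{\mathcal A}$-congruent. Then its *normalization*, the frame in which $\sigma$ acts as $\sigma0^{\omega-1}$ did before, is uniform for $\mathcal A$.

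Call a frame over $\Theta_0$ *plain* if each $\lambda_\sigma$ consists of opening brackets, each $\rho_\sigma$ consists of closing brackets, and the path of $\sigma\odot\bullet$ is $\bar\sigma$.

**Lemma 11** *There is a plain frame that is uniform for $\mathcal A$.*

**Proof** For $\tau\in\Delta$, let

$$\mu_\tau={[}_0^{\,\omega}\ {[}_\tau\ {[}_0^{\,2\omega},\qquad\nu_\tau={]}_0^{2\omega}\ {]}_\tau\ {]}_0^{\omega},\qquad\nu'_\tau={]}_0^{\omega}\ {]}_\tau\ {]}_0^{2\omega}.$$

The path of $\mu_\tau\bullet\nu_\tau$ is $\tau$ and that of $\mu_\tau\bullet\nu'_\tau$ is $\varepsilon$, whereas $\nu_\tau\equiv^{\mathrm r}_{\mathcal A}\nu'_\tau$. Enumerate $\Delta$ as $\tau_1,\dots,\tau_d$. Let every $\lambda_\sigma$ be $\mu_{\tau_1}\dots\mu_{\tau_d}$, and let $\rho_0=\nu'_{\tau_d}\dots\nu'_{\tau_1}$. For $\sigma\in\Delta$, obtain $\rho_\sigma$ from $\rho_0$ by changing $\nu'_\sigma$ to $\nu_\sigma$. Now normalize. ■

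**Theorem 12** *There is a linear language in $\mathbf{EXREG}[\{\mathrm{lm}\}]$ that is not in $\mathbf{FO}_1$. Hence $\mathbf{FO}_1\subsetneq\mathbf{FO}_2$.*

**Proof** Let $\Delta=\{a,b\}$, let $K$ be the set of strings in $C_0$ whose path begins with $a$, and let $L=L(\widehat K,C)$. A linear grammar for $K$ is

$$C_0\to\bullet\mid{[}_\sigma C_0{]}_\tau,\qquad K\to{[}_aC_0{]}_a\mid{[}_{\sigma'}K{]}_{\tau'},$$

where $(\sigma,\tau)$ ranges over $\Delta_0^2$ and $(\sigma',\tau')$ over the pairs with no label. In a string of $C_0$, the outermost labeled pair is the last labeled pair to close. Therefore

$$K=C_0\cap\mathrm{lm}(\Sigma^*{[}_aC{]}_a\,,\ \Sigma^*{[}_bC{]}_b),$$

and Lemma 7(a) gives the positive half.

Suppose $L\in\mathbf{FO}_1$, and take $\mathcal P$ from Lemma 7(b). It is built with finitely many operations, so the above setting applies with $n=1$, $H=C$ and some $q$. By induction on $t$, we find a plain frame uniform for $\mathcal A$ and a string $z\in C_0$ stable for $\mathcal P_t$. For $t=m$, this gives $a\odot z\equiv_{\mathcal P}b\odot z$. That is a contradiction, since $a\odot z\in K$ and $b\odot z\notin K$.

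For $t=0$, use Lemma 11 and $z={[}_0\bullet{]}_0$. For the induction step, consider the strings $w\odot z$ with $w\in\tilde0\Delta_0^*$. By Lemma 8, we can choose $w$ so that $w\odot z$ is $\sqsubseteq$-maximal among them. By (3), $w\preceq_1^{\mathcal I}\tilde\sigma w$ for every $\sigma\in\Delta_0$. For either kind of step, Lemma 9 then gives

$$w\odot z\sqsubseteq(\tilde\sigma w)\odot z .$$

Since $\tilde\sigma w\in\tilde0\Delta_0^*$, maximality gives the converse. Both strings are also $\equiv_{\mathcal P_t}z$, so they are $\equiv_{\mathcal P_{t+1}}$-congruent. Take $w\odot z$ as the new $z$, and let $\sigma$ act in the new frame as $\tilde\sigma$ did in the old. The new frame is again plain and uniform for $\mathcal A$. ■

### 5.4. The Higher Levels

We now use trees that branch. For $V\subseteq\Delta^*$, let

$$K_V=\{\,z\in D_0\mid\text{some path of }z\text{ is not in }V\,\},\qquad L_V=L(\widehat{K_V},D).$$

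We say that $V$ is *$\exists_n$-definable* if it is defined by an $\exists_n$ sentence of the usual first-order logic on strings, which has variables for occurrences of letters, the order, and a unary predicate for each letter.

**Lemma 13** *If $V$ is $\exists_n$-definable, where $n\ge1$, then $L_V\in\mathbf{EXREG}[\{g\}]$ for some $\exists_{n+1}$ operation $g$.*

**Proof** Since $V$ is regular, it has finitely many left quotients $W=w\backslash V/\varepsilon$. A grammar for $K_V$ has a nonterminal $K_W$ for each of them, and the productions

$$D_0\to\varepsilon\mid\bullet D_0\mid{[}_\sigma D_0{]}_\tau D_0,\qquad K_W\to D_0\,{[}_\sigma K_{W'}{]}_\tau\,D_0,\qquad K_W\to D_0\bullet D_0\ \ (\text{if }\varepsilon\notin W).$$

Here $\sigma,\tau\in\Delta_0$, and $W'$ is $\sigma\backslash W/\varepsilon$ if $\sigma=\tau\in\Delta$ and is $W$ otherwise.

Each $W$ is defined by an $\exists_n$ sentence $\varphi_W$: in a sentence for $V$, split every quantifier into cases for the finitely many letters of $w$ and for the rest of the string. Interpret $R_\bullet$ by $\{\bullet\}$ and $R_\sigma$ by ${[}_\sigma D{]}_\sigma$, and let

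$$\psi_W=\exists i\,\exists i'\,(R_\bullet(i,i')\wedge\neg\varphi'_W).$$

The formula $\varphi'_W$ is obtained from $\varphi_W$ by letting each variable range over the pairs $(j,j')$ with $j\le i$, $i'\le j'$ and $\bigvee_{\sigma\in\Delta}R_\sigma(j,j')$. Such pairs are compared by their first components, and a pair carries the letter $\sigma$ if $R_\sigma(j,j')$. In a string of $D_0$, they spell out the path of the chosen $\bullet$. So $K_W$ is the intersection of $D_0$ with the set defined by $\psi_W$. The restriction on pairs is quantifier-free, so $\psi_W$ is equivalent to an $\exists_{n+1}$ sentence.

Finally, let $g$ be defined by $\bigvee_W(R_W(\min,\max)\wedge\psi_W)$, with one new argument for each $W$. Setting these arguments to $\Sigma^*$ or $\varnothing$ selects any $\psi_W$. Now apply Lemma 7(a). ■

Call $V$ an *ideal* if $\Delta^*V\Delta^*\subseteq V$. The following is our main lemma. Its hypothesis concerns single formulas, while its conclusion covers expressions of any depth.

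**Lemma 14** *Let $n,q\ge2$, and let $\Gamma$ be the set of $\exists_n$ operations of rank at most $q$. Let $V$ be an ideal, and suppose that there are $u,v\in\Delta_0^+$ with*

$$u\preceq_n^{\mathcal I}v\ \ (\text{for the rank bound }q),\qquad\bar u^*\cap V=\varnothing,\qquad\bar v\in V .$$

*Then $L_V\notin\mathbf{EXREG}[\Gamma]$.*

**Proof** Suppose otherwise. Take $\mathcal P$ from Lemma 7(b), and adopt the setting of Section 5.3 with $H=D$.

Call $z\in D_0$ *live* if one of its paths is in $\bar u^*$, and *dead* if all its paths are in $V$. Live strings are in $K_V$ and dead strings are not. Call a frame over $\Theta_0$ *faithful* if, for all $z\in D_0$ and $\sigma\in\Delta_0$, the paths of $\sigma\odot z$ are the strings $\bar\sigma\pi$ with $\pi$ a path of $z$, possibly together with some members of $V$. Since $V$ is an ideal, the same then holds with any $w\in\Delta_0^*$ in place of $\sigma$. In particular:

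- $w\odot z$ is dead if $z$ is dead;
- $u\odot z$ is live if $z$ is live;
- $v\odot z$ is always dead.

By induction on $t$, we find a faithful frame uniform for $\mathcal A$, a live string $z^+$, and a nonempty dead string $z^-$ such that

$$z^+\ \equiv_{\mathcal P_t}\ z^-\ \equiv_{\mathcal P_t}\ z^-z^-\ \equiv_{\mathcal P_t}\ \sigma\odot z^-\qquad(\sigma\in\Delta_0). \tag{4}$$

For $t=m$, this contradicts the choice of $\mathcal P$. For $t=0$, use Lemma 11, $z^+=\bullet\bullet$ and $z^-={[}_0\,{]}_0$.

Assume (4) for $t$. Let $T$ be the set of nonempty $x\in D_0$ with $x\equiv_{\mathcal P_t}z^-$, and let $T^-$ be the set of its dead members. Both sets are closed under concatenation and under $x\mapsto\sigma\odot x$. Every $x\in T$ is stable for $\mathcal P_t$ and satisfies $xx\equiv_{\mathcal P_t}x$. Write $\approx$ for $\equiv_{\mathcal P_{t+1}}$. For $x,y\in T$, we have $x\approx y$ if and only if $x\sqsubseteq y\sqsubseteq x$.

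*Step 1. There are a live $x^+\in T$ and an $x^-\in T^-$ with $x^+\approx x^-$.*

Let $x=u\odot z^+$, which is live, and $y=v\odot z^+$, which is dead. Consider a star step first. Since $n\ge2$, (2) gives $u\preceq_1^{\mathcal I}v\preceq_1^{\mathcal I}u$. So $x\approx y$ by Lemma 9(b), and we take $x^+=x$ and $x^-=y$.

In a first-order step, Lemma 9(a) gives $x\preceq_n^{\mathcal P_t}y$. By Lemma 10 and (2),

$$y^N\ \preceq_n^{\mathcal P_t}\ y^Nxy^N\ \preceq_n^{\mathcal P_t}\ y^{2N+1}\ \preceq_n^{\mathcal P_t}\ y^N .$$

We take $x^+=y^Nxy^N$ and $x^-=y^N$.

*Step 2. Dead side branches make the labels indistinguishable.*

By Lemma 8, $T^-/{\approx}$ is a finite semigroup. Choose $e\in T^-$ whose class is an idempotent in the minimal ideal. By a standard fact about finite semigroups (see Pin, 1986, Chapter 3), the classes of the strings $exe$ with $x\in T^-$ form a group $\mathcal G$, whose identity is the class of $e$. Put

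$$g_\sigma=e\,(\tilde\sigma\odot e)\,e\qquad(\sigma\in\Delta_0).$$

These strings represent elements of $\mathcal G$. We claim that $g_\sigma\approx g_0$ for all $\sigma$.

In a first-order step, Lemma 10(a) gives $x^N\approx x^{N+1}$ for all $x\in T$. So $\mathcal G$ is trivial.

In a star step, (3) and Lemma 9(b) give $g_0\sqsubseteq g_\sigma$. Now $\sqsubseteq$ induces a partial order on $\mathcal G$ that is compatible with multiplication. Such an order on a finite group is equality, because $1\le h$ implies $1\le h\le h^2\le\dots\le h^{|\mathcal G|}=1$. This proves the claim.

*Step 3. Construction of the new frame and strings.*

Let $f,f'\in T^-$ represent the inverses in $\mathcal G$ of $g_0$ and $ex^-e$, respectively. Define a new frame by

$$\sigma\odot'x=e\,(\tilde\sigma\odot x)\,e\,f .$$

It is faithful, since $e$ and $f$ are dead. By Step 2, $\sigma\odot'e=g_\sigma f\approx e$ for all $\sigma$. Both properties survive normalization. Since the old frame is uniform, the left components of the new frame are $\equiv^{\mathrm l}_{\mathcal A}$-congruent and its right components are $\equiv^{\mathrm r}_{\mathcal A}$-congruent. So its normalization is uniform for $\mathcal A$.

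Take this normalization, with $e$ as the new $z^-$ and the live string $ex^+ef'$ as the new $z^+$. We have $ee\approx e$, and $ex^+ef'\approx ex^-ef'\approx e$ by Step 1. Thus (4) holds for $t+1$. ■

It remains to choose $V$. For the hierarchy, we use a variant of the familiar examples for dot-depth.

**Theorem 15** *$\mathbf{FO}_n\subsetneq\mathbf{FO}_{n+1}$ for every $n\ge1$.*

**Proof** By Theorem 12, we may assume $n\ge2$. Let $\Delta=\{a_1,\dots,a_n\}$ and

$$V_1=\Delta^*a_1\Delta^*,\qquad V_{i+1}=\Delta^*a_{i+1}(\Delta^*-V_i)\,a_{i+1}\Delta^* .$$

Each $V_i$ is an $\exists_i$-definable ideal, so $L_{V_n}\in\mathbf{FO}_{n+1}$ by Lemma 13.

An SPP involves only finitely many operations. It therefore suffices to satisfy the hypothesis of Lemma 14 for every $q\ge2$. Given $q$, let $u_1=\tilde0$, $v_1=\tilde a_1$, and

$$y_i=a_{i+1}v_i,\qquad u_{i+1}=y_i^N,\qquad v_{i+1}=y_i^N\,a_{i+1}u_i\,y_i^N .$$

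By (3) and Lemma 10(b), $u_i\preceq_i^{\mathcal I}v_i$ for all $i$.

We check inductively that $\bar v_i\in V_i$ and $\bar u_i^*\cap V_i=\varnothing$. This is clear for $i=1$. The string $\bar v_{i+1}$ contains $a_{i+1}\bar u_ia_{i+1}$, so it is in $V_{i+1}$. In a power of $\bar u_{i+1}$, the substring between any two occurrences of $a_{i+1}$ contains $\bar v_i$ and is therefore in $V_i$. So no such power is in $V_{i+1}$. ■

The alphabet in this proof grows with $n$. The last two theorems use $\Delta=\{a,b\}$, which gives a fixed alphabet $\Sigma$ of ten letters.

**Theorem 16** *Let $\Gamma$ be a finite set of first-order operations, or more generally a set of first-order operations of bounded rank. Then $\mathbf{FO}_3\not\subseteq\mathbf{EXREG}[\Gamma]$.*

**Proof** Let $q\ge2$ bound the ranks. In negation normal form, every sentence of rank at most $q$ is $\exists_{q+1}$. Let

$$u=b\,a^{6N}b,\qquad v=b\,a^{6N+3}b. \tag{5}$$

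Lemma 10(a) with $y=aaa$ gives $u\preceq_{q+1}^{\mathcal I}v$. The ideal $V=\Delta^*a^{6N+1}\Delta^*$ contains $v$ and no power of $u$, so $L_V\notin\mathbf{EXREG}[\Gamma]$ by Lemma 14. Since $V$ is $\exists_2$-definable, $L_V\in\mathbf{FO}_3$ by Lemma 13. ■

**Theorem 17** *There is a local operation $g$ that takes regular sets to regular sets, can be evaluated in polynomial time from its arguments' values on substrings, and satisfies $\mathbf{EXREG}[\{g\}]\not\subseteq\bigcup_n\mathbf{FO}_n$.*

**Proof** Let $V=\Delta^*\,b\,a(aa)^*\,b\,\Delta^*$. For every $q$, this ideal contains the string $v$ of (5) and no power of $u$. As in the preceding proof, Lemma 14 excludes every set of first-order operations of bounded rank. So $L_V\notin\bigcup_n\mathbf{FO}_n$.

The left quotients of $V$ are $V$, $\ V\cup a(aa)^*b\Delta^*$, $\ V\cup(aa)^*b\Delta^*$ and $\Delta^*$. All are definable in first-order logic with the additional quantifier "for an even number of". Carry out the construction of Lemma 13 in this logic, counting pairs $(j,j')$ by their first components. It yields an operation $g$ with $L_V\in\mathbf{EXREG}[\{g\}]$. The new quantifier can be evaluated in polynomial time and is expressible in monadic second-order logic on strings. So the proofs of Lemma 2(a) and Theorem 3 apply to $g$. ■

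## 6. Discussion

The extended regular operations do not exhaust what a learner can do with queries about substrings, and no finite set of first-order operations closes the gap. The additions still do not reach all context-free languages. The proof of Theorem 10 of Kanazawa and Yoshinaka (2023) uses only locality and the preservation of regularity, so its example lies outside $\mathbf{EXREG}[\Gamma]$ for every $\Gamma$ with these two properties.

The proof of Theorem 12 also gives a fact about formal languages. Its set $K$ is first-order definable from the matching of brackets, yet is not in the extended regular closure of the quotients of $C$. Mandrioli et al. (2020) state that, for operator precedence languages, first-order logic is equivalent to star-free expressions with a "fence" operation that enforces a matching. The analogous statement is thus false for the expressions considered here. We do not use their result, and have not determined whether differences between the two formalisms reconcile it with ours.

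We leave two questions open. The first is whether some finite set of operations definable in monadic second-order logic is as powerful as all such operations. Our method does not decide this: in the translation of Lemma 9, a set variable would become one set variable for each sort, so the rank would not be preserved. The second is whether the hierarchy remains strict on unambiguous languages, since our grammars for $L(K,H)$ rely on the overlap between $K\#^*$ and $M$.
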